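# Short proofs of convergence for sparsity-promoting MAP estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elementary proofs are given for the results of Kolehmainen, Lassas, Niinimäki and Siltanen on the convergence of discretized maximum *a posteriori* (MAP) estimates under the Besov $B^1_{11}$ prior. For the wavelet norm and finitely many $\ell^2$-bounded linear measurements, one comparison shows that minimizers exist, are sparse and form the same set at all resolutions above an explicit level. For an equivalent norm and a sequentially weak-$*$-to-norm continuous forward map, the classical Ritz argument replaces $\Gamma$-convergence. One assertion of the original theorem, that the limits minimize the continuum functional, is false for some equivalent norms. It holds for all such forward maps exactly when the norm is sequentially weak-$*$ lower semicontinuous, as the wavelet and Littlewood–Paley norms are.

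## 1. Introduction

We give a convergence analysis of Besov space MAP estimates with three features. First, existence, sparsity and eventual independence of the resolution are obtained together for the wavelet norm. Second, neither subdifferentials nor $\Gamma$-convergence are used. Third, the analysis identifies the equivalent norms for which the convergence theorem is true.

Suppose that a function $f$ on the torus $\mathbb T^d$ is observed through

$$m=Af+\epsilon, \tag{1.1}$$

where $A$ is linear and $\epsilon$ is Gaussian white noise in $\mathbb R^k$ with variance $\sigma^2$. Under the $B^1_{11}$ prior of [9] with parameter $\alpha>0$, a MAP estimate at resolution $n$ minimizes

$$\frac1{2\sigma^2}\|Af-m\|^2+\alpha\|f\|_{B^1_{11}} \tag{1.2}$$

over the span of the first $n$ wavelets. The question is how these estimates behave as $n\to\infty$.

Kolehmainen, Lassas, Niinimäki and Siltanen [8] answer it in two parts. For the wavelet norm and finitely many linear measurements, the minimizers stop changing at a finite resolution [8, appendix A]. Their general theorem [8, appendix B, proposition 1] allows any equivalent norm and a nonlinear, weak-$*$-to-norm continuous forward map. It asserts the following.

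- (a) Every subsequence of the estimates has a weak-$*$ convergent subsequence.
- (b) Every such limit minimizes the continuum functional.
- (c) If the data misfit is strictly convex, the whole sequence converges and the continuum minimizer is unique.

The proof of the first part takes a minimizer from the existence theory of [7] and examines the subdifferential there. This is the usual route to sparsity; see also [10], and see [4] for related tests based on duality. The second part is proved by $\Gamma$-convergence, as are the more general results of Belenkin, Hartz and Schuster [1]. Discretization combined with vanishing noise is studied in [11].

We prove the first part, with a sharper threshold, by comparing an arbitrary point with its truncation and with zero. Deleting a coefficient from a minimizer is a familiar device for non-convex penalties; see [6] for sparsity results in that setting. Applying a comparison at every point makes a separate existence theorem unnecessary. For the second part we use two classical ideas: Ritz approximations form a minimizing sequence [5, chapter 8], and the limits of such a sequence minimize the relaxed functional [2, chapters 1 and 3].

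The general theorem needs one correction: **assertion (b) is false as printed**. Its proof treats every equivalent norm on $\ell^1$ as weak-$*$ lower semicontinuous, a property that renorming can destroy [3]. We prove (a), and in (c) both the convergence and the fact that there is at most one minimizer, for every equivalent norm. We prove (b), and with it existence, for sequentially weak-$*$ lower semicontinuous norms. For every other equivalent norm, we show that (b) fails for some admissible forward map.

Section 2 fixes the setting. The two proofs are in sections 3 and 4. Section 5 compares them with earlier arguments, and section 6 concludes. Appendix A checks the semicontinuity of the standard Besov norms, and appendix B contains the counterexamples. The two proofs do not depend on the appendices.

## 2. Besov space priors in sequence form

### *2.1. The continuum case*

Let $(\psi_\nu)_{\nu\geqslant1}$ be an orthonormal basis of periodized, compactly supported wavelets on $\mathbb T^d$, ordered from coarse to fine. Let $j(\nu)$ be the scale of $\psi_\nu$, and write

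$$f=Bv=\sum_{\nu=1}^\infty 2^{(d/2-1)j(\nu)}v_\nu\psi_\nu. \tag{2.1}$$

The wavelet form of the $B^1_{11}$ norm of $f$ is $\|v\|_1$. We therefore work in the real space $\ell^1=c_0^*$, with unit vectors $e_\nu$. We write $x^i\rightharpoonup x$ for weak-$*$ convergence.

The only compactness fact needed in infinite dimensions is that *every bounded sequence in $\ell^1$ has a weak-$*$ convergent subsequence*. Indeed, diagonal extraction gives a coordinatewise limit. This limit lies in $\ell^1$ because the norm bound passes to each finite sum of absolute values. The convergence is weak-$*$ because finitely supported sequences are dense in $c_0$.

By a *cluster point* we mean the weak-$*$ limit of a subsequence. A bounded sequence with only one cluster point converges to it, since a subsequence avoiding a neighbourhood of that point would yield another.

### *2.2. Discretization*

Put $X_n=\operatorname{span}\{e_1,\dots,e_n\}$ and $X_0=\{0\}$. Let $T_n:\ell^1\to X_n$ retain the first $n$ coordinates. Then

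$$\|v\|_1=\|T_nv\|_1+\|v-T_nv\|_1,\qquad \lim_{n\to\infty}\|v-T_nv\|_1=0. \tag{2.2}$$

The functionals $J$ and $F$ below are norm continuous and bounded below by a positive multiple of $\|\cdot\|_1$. Hence they attain their minima on each finite-dimensional space $X_n$.

## 3. Sparse MAP estimates and the wavelet norm

### *3.1. Comparison with the truncation*

Let $G$ be a norm continuous map from $\ell^1$ to a normed space $Y$. For $m\in Y$ and $\lambda>0$, set

$$J(v)=\|G(v)-m\|^2+2\lambda\|v\|_1,\qquad M=\|G(0)-m\|.$$

**Theorem 1.** *Suppose that an integer $N\geqslant0$ satisfies*

$$M\,\|G(v)-G(T_Nv)\|\leqslant\lambda\|v-T_Nv\|_1\qquad\text{for all }v\in\ell^1. \tag{3.1}$$

*Then $J$ attains its minimum on $\ell^1$, all its minimizers lie in $X_N$, and*

$$\operatorname*{argmin}_{X_n}J=\operatorname*{argmin}_{\ell^1}J\qquad\text{for all }n\geqslant N.$$

**Proof.** Since $J$ has a minimum on $X_N$, it suffices to find, for each $v\notin X_N$, a point $u\in X_N$ with $J(u)<J(v)$.

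Choose $u\in\{0,T_Nv\}$ with the least residual $s=\|G(u)-m\|$. Put $r=\|G(v)-m\|$ and $t=\|v-T_Nv\|_1>0$. By (2.2), $\|u\|_1\leqslant\|v\|_1-t$, so we only need $s^2-r^2<2\lambda t$. This is clear if $s\leqslant r$. Otherwise $r<s\leqslant M$, and

$$s^2-r^2<2M(s-r)\leqslant2M\|G(T_Nv)-G(v)\|\leqslant2\lambda t.$$

The middle step uses $s\leqslant\|G(T_Nv)-m\|$ and the triangle inequality. $\square$

### *3.2. Linear measurements*

With $G=AB$ and $\lambda=\alpha\sigma^2$, the functional (1.2) equals $J/(2\sigma^2)$. For a bounded linear $G$ with columns $a_\nu=Ge_\nu$, the triangle inequality gives (3.1) whenever

$$\|m\|\,\|a_\nu\|\leqslant\alpha\sigma^2\qquad\text{for all }\nu>N. \tag{3.2}$$

In [8, appendix A], the operator $G$ is bounded from $\ell^2$ to $\mathbb R^k$. Its $k$ rows then lie in $\ell^2$, so $a_\nu\to0$ and (3.2) holds for some $N$. If $\alpha\sigma^2\geqslant\|m\|\sup_\nu\|a_\nu\|$, we can take $N=0$, and the estimate is zero. This proves all the conclusions of that appendix. If the minimizer is not unique, it is the set of minimizers that stops changing.

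The threshold in [8] requires the $\ell^1$ norms of the remaining columns to be at most $\frac12\alpha\sigma^2(1+C+\|m\|)^{-1}$, for a certain $C\geqslant0$. This implies (3.2), so our threshold is never larger.

The constant in (3.2) is optimal. Take $k=1$, $m>0$ and $Gv=av_\nu$ with $a>0$. If $am>\lambda$, the minimizer is the nonzero vector $a^{-2}(am-\lambda)e_\nu$.

## 4. Equivalent norms and nonlinear measurements

Let $\|\cdot\|_E$ be any norm equivalent to $\|\cdot\|_1$. Let $m\in\ell^2$, and let $G:\ell^1\to\ell^2$ satisfy

$$x^i\rightharpoonup x\quad\Longrightarrow\quad\|G(x^i)-G(x)\|_2\to0. \tag{4.1}$$

The continuity assumed in [8] implies (4.1). Set

$$\Phi(w)=\|G(w)-m\|_2^2,\qquad F(w)=\Phi(w)+\|w\|_E,\qquad \mu=\inf_{\ell^1}F,$$

and define the relaxed penalty

$$R(w)=\inf\Big\{\liminf_{i\to\infty}\|x^i\|_E:\ x^i\rightharpoonup w\Big\}.$$

Constant sequences show that $R\leqslant\|\cdot\|_E$. Equality holds exactly when the norm is sequentially weak-$*$ lower semicontinuous:

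$$x^i\rightharpoonup x\quad\Longrightarrow\quad\|x\|_E\leqslant\liminf_{i\to\infty}\|x^i\|_E. \tag{4.2}$$

**Theorem 2.** *Assume (4.1), and let $w^n$ be any minimizer of $F$ on $X_n$.*

1. *Every subsequence of $(w^n)$ has a weak-$*$ convergent subsequence, and $F(w^n)\to\mu$.*
2. *Every cluster point of $(w^n)$ minimizes $\Phi+R$. In particular, it minimizes $F$ if (4.2) holds.*
3. *If $\Phi$ is strictly convex, then $(w^n)$ converges weak-$*$, and any minimizer of $F$ equals its limit. If (4.2) also holds, the limit is the unique minimizer of $F$.*

**Proof.** (1) The bound $\|w^n\|_E\leqslant F(w^n)\leqslant F(0)$ gives the subsequences. For every $v\in\ell^1$,

$$\mu\leqslant F(w^n)\leqslant F(T_nv)\longrightarrow F(v). \tag{4.3}$$

Taking the infimum over $v$ gives $F(w^n)\to\mu$.

(2) Whenever $x^i\rightharpoonup w$, condition (4.1) gives

$$\Phi(w)+\liminf_i\|x^i\|_E=\liminf_iF(x^i)\geqslant\mu,$$

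with equality if $(x^i)$ is a subsequence of $(w^n)$. Thus $\Phi+R\geqslant\mu$ everywhere, with equality at each cluster point.

(3) Suppose that $x^i\rightharpoonup x$ and $y^i\rightharpoonup y$, and that $F(x^i)$ and $F(y^i)$ tend to $\mu$. The triangle inequality for $\|\cdot\|_E$ gives

$$\mu\leqslant F\Big(\frac{x^i+y^i}2\Big)\leqslant\frac{F(x^i)+F(y^i)}2+\Phi\Big(\frac{x^i+y^i}2\Big)-\frac{\Phi(x^i)+\Phi(y^i)}2.$$

In the limit, $\Phi(\frac{x+y}2)\geqslant\frac12(\Phi(x)+\Phi(y))$, so $x=y$ by strict convexity. Applied to two convergent subsequences of $(w^n)$, this shows that there is only one cluster point, so $(w^n)$ converges. Applied to $(w^n)$ and a constant sequence, it shows that any minimizer equals the limit. The last claim now follows from (2). $\square$

## 5. Discussion

The earlier proof of the result in section 3.2 uses an infinite-dimensional existence theorem, the subdifferential of the functional, a bound on the minimizer and an estimate for the adjoint operator. The proof of theorem 1 replaces all four by the factorization of $s^2-r^2$. It minimizes only in finite dimensions and uses no weak topology, convexity or differentiability. For this reason it also covers nonlinear maps satisfying (3.1).

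The proof of the general theorem in [8] passes to a metrizable ball, verifies two $\Gamma$-limit inequalities and equicoercivity, and then cites the convergence theorem for minimizers from [2]. Such a framework is useful when the operator and data also vary with $n$, as in [1]. Here each discrete functional is a restriction of one norm continuous functional, and (4.3) is enough.

We claim no new method for parts (1) and (2) of theorem 2. They are the classical Ritz argument, and the simplification consists in reducing the theorem to it. The midpoint comparison in part (3) is also a standard device. Using it on minimizing sequences gives convergence even when $F$ has no minimizer, a case that the argument in [8] does not reach.

Lower semicontinuity of the penalty is an explicit hypothesis in [1, 11]. Adding it to the statement in [8] loses neither of the norms considered there, as appendix A shows. Appendix B shows that no weaker condition on the norm would suffice.

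## 6. Conclusion

For the wavelet norm and finitely many $\ell^2$-bounded linear measurements, one comparison proves that the set of MAP estimates is constant from the resolution given by (3.2) onwards. For equivalent norms and forward maps satisfying (4.1), the Ritz argument gives convergence along subsequences, and a strictly convex misfit gives convergence of the whole sequence. The limits minimize the original functional for all such maps and all data precisely when the norm satisfies (4.2).

## Appendix A. Semicontinuity of the standard Besov norms

A supremum of sequentially weak-$*$ continuous functions is sequentially weak-$*$ lower semicontinuous. Hence the wavelet norm $\|v\|_1=\sup_n\|T_nv\|_1$ satisfies (4.2).

The norm motivating [8, appendix B] is the Littlewood–Paley norm

$$\|v\|_E=\sum_{l=0}^\infty2^l\|K_lBv\|_{L^1(\mathbb T^d)}, \tag{A.1}$$

where the dyadic band-pass filters $K_l$ are convolutions with trigonometric polynomials. For sufficiently regular wavelets, (A.1) is equivalent to $\|v\|_1$ [12, chapter 1].

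We check (4.2). Scaling gives $\|\psi_\nu\|_{L^1}\leqslant C2^{-dj(\nu)/2}$. If $v^i\rightharpoonup v$, then $(v^i)$ converges coordinatewise and is bounded by the uniform boundedness principle. Since $j(\nu)\to\infty$, formula (2.1) gives

$$\|Bv^i-Bv\|_{L^1}\leqslant C\sum_\nu2^{-j(\nu)}|v^i_\nu-v_\nu|\longrightarrow0.$$

Each $K_l$ is bounded on $L^1$. The partial sums of (A.1) are therefore sequentially weak-$*$ continuous, and their supremum satisfies (4.2).

## Appendix B. Equivalent norms without semicontinuity

### *B.1. A simple counterexample*

Write $S(w)=\sum_\nu w_\nu$. For $\theta\in\{0,1\}$, take

$$\|w\|_E=\|w\|_1+2|S(w)|,\qquad G(w)=\Big(w_1,\frac{\theta w_2}2,\frac{\theta w_3}3,\dots\Big),\qquad m=2e_1.$$

Then $\|w\|_1\leqslant\|w\|_E\leqslant3\|w\|_1$, and (4.1) holds because the diagonal entries of $G$ tend to zero. From $|w_1|\leqslant|S(w)|+\sum_{\nu\geqslant2}|w_\nu|$ we get $\|w\|_E\geqslant2w_1+|S(w)|$. Hence

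$$F(w)\geqslant3+(w_1-1)^2+|S(w)|+\theta\sum_{\nu\geqslant2}\frac{w_\nu^2}{\nu^2}. \tag{B.1}$$

Also $F(e_1-e_n)=3+\theta/n^2$ for $n\geqslant2$, so $\mu=3$.

For $\theta=0$, the map $G$ is linear, of rank one and weak-$*$-to-norm continuous. All the hypotheses of [8, proposition 1] hold. The points $w^n=e_1-e_n$, $n\geqslant2$, minimize $F$ on $X_n$ and converge weak-$*$ to $e_1$. But $F(e_1)=4$, so assertion (b) fails.

For $\theta=1$, the map $G$ is the restriction of a compact operator on $\ell^2$, the type of example proposed in [8]. It is injective, so $\Phi$ is strictly convex. By (B.1), $F(w)=3$ would force both $w=e_1$ and $S(w)=0$. Thus $F$ has no minimizer, and strict convexity cannot replace (4.2) in theorem 2.

### *B.2. Necessity of the condition*

**Proposition 3.** *If an equivalent norm on $\ell^1$ violates (4.2), there is a weak-$*$-to-norm continuous map $G:\ell^1\to\ell^2$ such that $F$, with $m=0$, has no minimizer.*

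**Proof.** Choose $x^i\rightharpoonup x$ with $\liminf_i\|x^i\|_E<\|x\|_E$. Define

$$D(w)=\sum_\nu2^{-\nu}\min\{1,|w_\nu-x_\nu|\},\qquad \rho(\delta)=\inf\{\|w\|_E:D(w)\leqslant\delta\}\quad(\delta>0).$$

The series converges uniformly, so $D$ is weak-$*$ continuous. It vanishes only at $x$. The function $\rho$ is non-negative and non-increasing, and

$$b:=\lim_{\delta\downarrow0}\rho(\delta)\leqslant\liminf_i\|x^i\|_E<\|x\|_E.$$

Put $g(0)=0$ and

$$g(\delta)=\delta+\frac1\delta\int_\delta^{2\delta}(b-\rho(s))\,\mathrm ds\qquad(\delta>0).$$

Then $g$ is non-negative and continuous on $[0,\infty)$, and $g(\delta)>b-\rho(\delta)$ for $\delta>0$. Set $G(w)=\sqrt{g(D(w))}\,e_1$.

For $w\neq x$ we have $F(w)\geqslant g(D(w))+\rho(D(w))>b$. Also $F(x)=\|x\|_E>b$. On the other hand, since $\rho\leqslant b$, there are points $y^i$ with $D(y^i)\leqslant1/i$ and $\|y^i\|_E\leqslant b+1/i$. These satisfy $F(y^i)\to b$. The infimum of $F$ is therefore $b$, and it is not attained. $\square$
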